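# 直線上の点容量付き内向木詰込問題に対する近似スキーム

Claude

*Autonomous unpublished manuscript*

**概要** 点が直線上に並ぶ完全グラフで，消費が枝の始点のみで生じ，距離に関して非減少である場合を考える．木の本数が定数のときの多項式時間厳密解法と，一般の本数に対する準多項式時間近似スキームを与える．また，消費が距離に等しい場合でも強NP困難であることを示す．

# An Approximation Scheme for Vertex Capacitated Directed-in-Tree Packing on a Line

**Abstract** Packing rooted spanning in-trees under vertex capacities is NP-hard even if the vertices lie on a line and only the tail of an edge pays for it. We ask how much of this hardness remains when the number of in-trees is fixed, or only has to be approximated. Our instances are complete graphs on a line, without head consumptions, in which the tail consumption does not decrease with the distance. We prove that every packing can be rearranged, at no extra consumption at any vertex, so that all its in-trees follow one binary hierarchy of intervals. This gives a polynomial time algorithm for every fixed number of in-trees. It also gives our main result, a quasi-polynomial time approximation scheme that respects all capacities exactly. Finally, we show that the exact problem is strongly NP-hard when consumption equals distance.

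## 1 Introduction

This paper studies the *vertex capacitated arborescence packing problem* of Imahori et al. [9] for vertices placed on a line. Each vertex has a battery and pays for the edges that leave it. We want as many spanning in-trees as the batteries allow.

To be precise, let $G=(V,E)$ be a complete digraph with a root $r$ and $n$ further vertices. Each edge has a nonnegative rational *tail consumption* $t(v,w)$, and each vertex has a nonnegative rational *capacity* $b(v)$. An *arborescence* is a spanning in-tree rooted at $r$. For a multiset $Y$ of edges, let
$$c(Y,v):=\sum_{(v,w)\in Y}t(v,w).$$
We call $Y$ *feasible* if $c(Y,v)\le b(v)$ for all $v$. A *packing* is a multiset of arborescences whose multiset union is feasible, and OPT denotes the maximum size of a packing.

We call an instance *linear* if $V$ comes with a linear order such that
$$t(v,w)\le t(v,w')\quad\text{whenever } w \text{ lies between } v \text{ and } w'.$$
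This holds if the vertices are points of $\mathbb R^1$ and $t$ is a nondecreasing function of the distance, such as a positive power. The function may even differ from vertex to vertex. We exclude head consumptions, since with them even packing one arborescence on a line is reported to be strongly NP-hard [9].

Imahori et al. proved that the problem is NP-hard on a line when $t$ is the distance. Their reduction needs one arborescence for each item of a partition instance, and the answer hinges on the very last arborescence. We ask whether the line is still hard if the number of arborescences is fixed, or if we may give up a small fraction of them. For linear instances we obtain the following results.

- structure of packings
  - every packing can be made to follow a single binary hierarchy of intervals (Theorem 1)
- packing a fixed number $k$ of arborescences
  - solvable with $O(n^{k+3})$ arithmetic operations (Theorem 2)
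- packing as many arborescences as possible
  - within a factor $1-\varepsilon$: solvable in $n^{O(\log^3 n)}$ times polynomial time, for every fixed $\varepsilon>0$ (Theorem 3)
  - exactly: strongly NP-hard, even when $t$ is the distance (Theorem 4)

In particular, the problem is not APX-hard on linear instances unless NP has quasi-polynomial time algorithms. Theorem 4 answers the question left open in [9]. The longer version [10] also treats embedded graphs. We have not seen its full text, so we claim no priority for Theorem 4.

The problem belongs to the family of *network lifetime problems* [3]. Elkin et al. [5] and Nutov and Segal [14] study it as multiple topology convergecast and report constant approximation ratios for general digraphs. We do not use those results. The linear programming relaxation, used in [15], can be rounded down with a loss of at most $n$ arborescences. This suffices only when OPT is much larger than $n$. Otherwise the relaxation can be wrong by a factor close to two: if all $n$ vertices sit at one point at distance 1 from the root and have capacity $2-\delta$, with $0<\delta<1$, then OPT is $n$ and the relaxation has value $(2-\delta)n$. We know of no earlier approximation scheme for the line, and of no earlier polynomial algorithm there for every fixed $k$.

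Our structure theorem refines, for the line, Edmonds' theorem on disjoint arborescences [4] and its hypergraph version [6]. Its proof uses standard uncrossing. Dynamic programming on a line is known for finding a single power assignment [12]. Our scheme combines the structure theorem with two borrowed ideas. One is geometric grouping [11], in the spirit of the rounded profiles used for unsplittable flow on a line [1]. The other is merging lists according to a binary counter [2, 13].

Section 2 proves the structure theorem. Section 3 treats fixed $k$, Section 4 gives the approximation scheme, and Section 5 proves strong NP-hardness.

An edge that jumps over the root can be redirected to the root at no extra consumption. Hence the two sides of the root form independent instances, and OPT is the smaller of their optima. A side that has an arborescence of zero consumption imposes no limit. We therefore assume that $V=\{1,\dots,n+1\}$ in this order, that $r=n+1$, and that no arborescence has zero consumption.

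## 2 Packing Arborescences along a Bracket

An *interval* is a nonempty set $[i,j]=\{i,\dots,j\}\subseteq[1,n]$. For a multiset $Y$ of edges with tails in $[1,n]$, let $d_Y(I)$ be the number of edges leaving $I$. We call $Y$ a *$k$-cover* if $d_Y(I)\ge k$ for every interval $I$. The union of $k$ arborescences is a $k$-cover.

To *shorten* an edge is to move its head towards its tail. If the head reaches the tail, the edge is deleted. In a linear instance, shortening preserves feasibility.

For $1\le g\le n$, the *gap* $g$ is the space between the vertices $g$ and $g+1$. The shortest edge from $v$ across $g$ is
$$e(v,g):=\begin{cases}(v,g+1)&(v\le g),\\ (v,g)&(v>g).\end{cases}$$
For an interval $[i,j]$, a gap $h$ is *left* if $h<i$, *inner* if $i\le h<j$, and *right* if $h\ge j$. Left and right gaps are called *outer*.

**Definition 1 (Bracket)** *A bracket is a binary tree of intervals whose top node is $[1,n]$ and whose leaves are the singletons. Every other node $[i,j]$, and the top node if $n\ge2$, has two children $[i,g]$ and $[g+1,j]$, and $g$ is called its split. A gap is above a vertex $v$ if it is the gap $n$ or the split of a node containing $v$.*

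*A $k$-assignment of the bracket is a multiset $X$ of pairs $(v,g)$, with $g$ above $v$, in which every vertex of $[1,n]$ and every gap occurs exactly $k$ times. We write $e(X)$ for the multiset of edges $e(v,g)$ with $(v,g)\in X$.*

The name comes from knockout tournaments. In one round, each node has a leader. When two siblings meet, one leader advances and the other sends its data to the nearest vertex of the winning side. The next lemma makes this precise.

**Lemma 1** *If $X$ is a $k$-assignment of a bracket, then $e(X)$ is the union of $k$ arborescences.*

**Proof:** The pairs of $X$ form a $k$-regular bipartite multigraph. By Kőnig's theorem it is the union of $k$ perfect matchings, so we may assume $k=1$.

A node $I$ has $|I|-1$ inner gaps, and these are above vertices of $I$ only. Hence exactly one vertex of $I$, its *leader*, is matched with an outer gap of $I$. We show by induction that every vertex of $I$ reaches the leader along $e(X)$.

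This is clear for a leaf. Otherwise let $g$ be the split of $I$, and let $v$ be matched with $g$. Then $v$ is the leader of one child of $I$. The leader of $I$ is different from $v$ and is also the leader of a child, hence of the other child. The edge $e(v,g)$ enters that other child, which completes the induction.

Finally, the leader of $[1,n]$ is matched with the gap $n$, so its edge enters $r$. □

The converse is the basis of both algorithms. Its point is that all $k$ arborescences can share one bracket.

**Theorem 1** *Let $k\ge1$. Every $k$-cover $Y$ can be shortened to $e(X)$ for some $k$-assignment $X$ of some bracket. The bracket and $X$ can be found in time polynomial in $n$ and $|Y|$.*

**Proof:** We use induction on $n$. First shorten edges by one position at a time, as long as $Y$ remains a $k$-cover. Call an interval $I$ *tight* if now $d_Y(I)=k$. We use two facts.

(a) If two tight intervals $I$ and $J$ meet, then $I\cap J$ is tight. Indeed, $I\cap J$ and $I\cup J$ are intervals, and $d_Y(I\cap J)+d_Y(I\cup J)\le d_Y(I)+d_Y(J)=2k$.

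(b) Let $(v,w)\in Y$, and let $w'$ be the vertex next to $w$ on the side of $v$, possibly $v$ itself. Then some tight interval contains $v$ and $w'$ but not $w$. Otherwise this edge could be shortened further.

Fix $v\in[1,n]$ and intersect the intervals given by (b) for all edges leaving $v$. By (a) the result is tight, and all these edges leave it. Thus $v$ has outdegree at most $k$, and hence exactly $k$. This settles the case $n=1$.

Let $n\ge2$. There is a tight interval with at least two vertices. If some edge $(v,w)$ has $|v-w|\ge2$, then (b) gives one. If not, only edges from the vertex $n$ can leave $[1,n]$, so $[1,n]$ is tight.

Let $T$ be an inclusion-minimal tight interval with at least two vertices. Every edge inside $T$ joins consecutive vertices, since otherwise (a) and (b) would give a smaller such interval. There are $k|T|-k$ edges inside $T$. Each of the $|T|-1$ pairs of consecutive vertices in $T$ spans at most $k$ edges, because at least $k$ of its $2k$ edges leave it. So each pair spans exactly $k$ edges and is tight. By minimality, $T=\{g,g+1\}$ for some gap $g<n$.

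Contract $T$ to a vertex $z$ and discard the $k$ edges inside it. The result $Y_1$ is a $k$-cover on a line whose gaps are the original gaps other than $g$. By induction, $Y_1$ can be shortened to $e(X_1)$ for a $k$-assignment $X_1$. All outdegrees are $k$ in both $Y_1$ and $e(X_1)$, so no edge is deleted. Thus $X_1$ gives each edge of $Y_1$ a gap that the edge crosses.

In the bracket of $X_1$, replace the leaf $z$ by the node $T$ with its two leaves. Give the gap $g$ to each discarded edge. Pairing the tail of every edge of $Y$ with its gap now yields a $k$-assignment $X$. Each edge of $Y$ crosses its gap, so $Y$ can be shortened to $e(X)$.

There are $n$ levels of recursion. Each makes at most $n|Y|$ shortening steps, and a step is tested on $O(n^2)$ intervals. □

**Corollary 1** *For a linear instance and $k\ge1$, the following are equivalent:*

1. *there is a packing of size $k$;*
2. *there is a feasible $k$-cover;*
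3. *some bracket has a $k$-assignment $X$ such that $e(X)$ is feasible.*

*A feasible $k$-cover $Y$ can be turned into a packing of size $k$ in time polynomial in $n$ and $|Y|$.*

## 3 Packing a Fixed Number of Arborescences

We now build a $k$-assignment from the top down. A *task* is a copy of a gap, and it stands for the duty to send one edge across that gap. A *state* $(I,D)$ consists of an interval $I$ and a multiset $D$ of $k$ tasks, all at outer gaps of $I$. The initial state consists of $[1,n]$ and $k$ copies of the gap $n$.

A *move* from a state $([i,j],D)$ with $i<j$ chooses an inner gap $g$ and divides $D$ into two parts $D'$ and $D''$. It produces the two states
$$\big([i,g],\ D'+|D''|\text{ copies of }g\big),\qquad \big([g+1,j],\ D''+|D'|\text{ copies of }g\big).$$
A *run* starts from the initial state and makes moves until all intervals are singletons. Every task then *ends* at some vertex. The run is *successful* if each final state $(\{v\},D)$ satisfies
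$$\sum_{h\in D}t(e(v,h))\le b(v). \tag{1}$$

**Lemma 2** *The intervals of a run form a bracket. The pairs $(v,h)$, one for each task $h$ and the vertex $v$ at which it ends, form a $k$-assignment of this bracket. Every $k$-assignment of every bracket arises in this way.*

**Proof:** Each vertex receives $k$ tasks. A move at $I$ creates $|D'|+|D''|=k$ copies of its split, and all of them end in $I$. This proves the first two statements.

Conversely, let $X$ be a $k$-assignment. For a node $I$, let $D_I$ be the multiset of outer gaps of $I$ that $X$ pairs with vertices of $I$. The inner gaps account for $k(|I|-1)$ of the $k|I|$ pairs of these vertices, so $|D_I|=k$. The multiset of a child of $I$ consists of its share of $D_I$ and of copies of the split of $I$. Hence the states $(I,D_I)$ form a run, and this run yields $X$. □

**Theorem 2** *For every fixed $k\ge1$, one can find a packing of size $k$ in a linear instance, or decide that there is none, with $O(n^{k+3})$ arithmetic operations.*

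**Proof:** By Corollary 1 and Lemma 2, a packing of size $k$ exists if and only if there is a successful run. Call a singleton state *solvable* if it satisfies (1). Call any other state solvable if some move produces two solvable states. There are $O(n^{k+2})$ states, each with at most $2^kn$ moves. We evaluate them in order of increasing interval size. If the initial state is solvable, we recover a successful run and apply Lemma 1. □

## 4 Packing Arborescences (Approximately)

When $k$ is large, there are too many states, because the tasks of a state may lie at many different gaps. We reduce this number by moving tasks closer to their interval. This can only make them cheaper, but the resulting edges may no longer form a $k$-cover.

A bracket can have depth $n$, so we cannot afford a loss at every level. We arrange that each task is moved only $O(\log n)$ times. We then show that every interval keeps most of its leaving edges, and we repair the solution with Theorem 1.

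Let $0<\varepsilon<1$ be rational, and put
$$L:=\lfloor\log_2n\rfloor+1,\qquad \eta:=\frac{\varepsilon}{3L},\qquad P:=\{\lceil(1+\eta)^a\rceil : a=0,1,2,\dots\}.$$

**Definition 2 (Compression)** *Consider a list of at most $k$ tasks at outer gaps of an interval $I$. Let $h_1\ge\dots\ge h_m$ be its tasks at right gaps. Move the $s$-th of them to the gap $h_{\pi(s)}$, where $\pi(s)$ is the smallest element of $P\cup\{m\}$ that is at least $s$. Treat the tasks at left gaps symmetrically, again starting from the farthest. We call this operation a compression at $I$.*

**Lemma 3** *A compression at $I$ has the following properties.*

1. *Every task stays on its side of $I$ and does not move away from $I$.*
2. *Afterwards the tasks occupy at most $q:=4+2\log_{1+\eta}k$ different gaps.*
3. *Let $g$ be a right gap of $I$. If $c$ tasks lie at gaps $\ge g$, then at most $\eta c$ of them move to gaps $<g$. The symmetric statement holds for left gaps.*

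**Proof:** The first property follows from $s\le\pi(s)\le m$. The second follows from $|P\cap[1,k]|\le1+\log_{1+\eta}k$.

For the third, assume $c\ge1$. Let $a$ be the largest integer with $(1+\eta)^a\le c$, and put $c':=\lceil(1+\eta)^a\rceil$. Then $c'\in P$ and $(1-\eta)c\le c'\le c$. For $s\le c'$ we have $\pi(s)\le c'\le c$, and so $h_{\pi(s)}\ge h_c\ge g$. □

A *compressed state* consists of an interval $I$, a depth $d\in[1,n]$, and lists $D_0,\dots,D_{L-1}$. The lists hold $k$ tasks in total, all at outer gaps of $I$. The initial state has $I=[1,n]$, $d=1$, and $k$ copies of the gap $n$ in $D_0$.

A move chooses an inner gap $g$ and divides every list between the two children. Each child receives depth $d+1$, and as many new copies of $g$ as it needs to hold $k$ tasks. Let $\ell$ be the position of the lowest nonzero binary digit of $d+1$, counting from $0$. Each child then performs three steps:

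1. it merges its new tasks and its lists $D_0,\dots,D_{\ell-1}$ into one list;
2. it compresses this list at its own interval;
3. it stores the result as $D_\ell$, leaving $D_0,\dots,D_{\ell-1}$ empty.

By induction, a list can be nonempty only if the corresponding binary digit of the depth is 1. So $D_\ell$ is empty before step 3. The index of the list holding a task increases whenever that task is compressed again. Consequently,
$$\text{every task takes part in at most } L \text{ compressions.} \tag{2}$$

A *compressed run* is defined as in Section 3. Each of its tasks has an *original gap*, at which it was created, and a *final gap*. The run is *successful* if (1) holds for the final gaps. If we ignore the lists and leave all tasks at their original gaps, we obtain an ordinary run. Conversely, every ordinary run gives a compressed run with the same splits and the same division of tasks.

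By Lemma 3(1), a task that ends at $v$ stays on one side of $v$ throughout and never moves away from $v$. So if its original and final gaps are $h$ and $h'$, then $e(v,h')$ is a shortening of $e(v,h)$. Together with Corollary 1 and Lemma 2, this proves the following.

**Lemma 4** *If there is a packing of size $k$, then there is a successful compressed run.*

The next lemma is an approximate converse.

**Lemma 5** *In a compressed run, take the edge $e(v,h')$ for every task, where $v$ is the vertex at which the task ends and $h'$ is its final gap. These edges form a $\lceil(1-\varepsilon)k\rceil$-cover $Y$.*

**Proof:** Put $\theta:=\eta L=\varepsilon/3$. We first bound the loss at a single gap $g$. Let $\mathcal J_g$ be the family of inclusion-maximal bracket nodes contained in $[1,g]$. It is a partition of $[1,g]$. For $J\in\mathcal J_g$, let $C_g(J)$ be the set of tasks that end in $J$ and have original gap $\ge g$. Such a task is *lost* if its final gap is $<g$. We claim that
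$$|C_g(J)|\le k,\quad\text{and at most }\theta\,|C_g(J)|\text{ tasks of }C_g(J)\text{ are lost.} \tag{3}$$

The original gap of a task in $C_g(J)$ is outer for $J$. So the task is one of the $k$ tasks held by the state of $J$, which proves the first part.

A lost task is moved from a gap $\ge g$ to a gap $<g$ by a compression at some node $T$. Its new gap is still a right gap of $T$, so $T\subseteq[1,g]$. Both $T$ and $J$ contain the vertex at which the task ends, so they are nested. By the maximality of $J$, we have $T\subseteq J$.

Now consider any compression at a node $T\subseteq J$. Let $c_T$ be the number of tasks in the compressed list that lie at gaps $\ge g$ just before the compression. These tasks end in $J$ and have original gaps $\ge g$, so they belong to $C_g(J)$. By (2), $\sum_{T\subseteq J}c_T\le L|C_g(J)|$. By Lemma 3(3), at most $\eta\sum_{T\subseteq J}c_T\le\theta|C_g(J)|$ tasks are lost. This proves (3).

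Let $Y^*$ consist of the edges defined by the original gaps. By Lemmas 1 and 2, $Y^*$ is a $k$-cover. Fix an interval $I=[i,j]$. Suppose that $a$ edges of $Y^*$ leave $I$ to the right and $a'$ leave it to the left, so that $a+a'\ge k$.

The $a$ edges correspond to the tasks that end in $I$ and have original gap $\ge j$. Apply (3) with $g=j$. The nodes of $\mathcal J_j$ contained in $I$ lose at most $\theta a$ tasks in total. At most one further node of $\mathcal J_j$ meets $I$, namely the one containing $i$, and it loses at most $\theta k$ tasks. Thus at least $(1-\theta)a-\theta k$ edges of $Y$ leave $I$ to the right.

If $i>1$, apply the symmetric argument to the gap $i-1$ and the maximal nodes contained in $[i,n]$. It shows that at least $(1-\theta)a'-\theta k$ edges of $Y$ leave $I$ to the left. If $i=1$, then $a'=0$ and this bound is trivial. Hence
$$d_Y(I)\ge(1-\theta)(a+a')-2\theta k\ge(1-3\theta)k=(1-\varepsilon)k.$$
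Since $d_Y(I)$ is an integer, the lemma follows. □

**Theorem 3** *Given a linear instance and a rational $0<\varepsilon<1$, one can find a packing of size at least $(1-\varepsilon)\mathrm{OPT}$ in time $2^{O(\varepsilon^{-1}\log^4(n/\varepsilon))}$ times a polynomial in the input size. The packing is given as a list of arborescences with multiplicities.*

**Proof:** Assume $n\ge2$, as the case $n=1$ is trivial. First solve the linear program
$$\max\Big\{\sum_A\lambda_A\ :\ \sum_A\lambda_A\,c(A,v)\le b(v)\ \ (1\le v\le n),\ \ \lambda\ge0\Big\},$$
where $A$ ranges over all arborescences. The separation problem for its dual is the minimum cost arborescence problem. So the ellipsoid method finds, in polynomial time, an optimal solution with at most $n$ nonzero variables [8]. Let $\Lambda\ge\mathrm{OPT}$ be its value. If $\Lambda\ge n/\varepsilon$, rounding down gives a packing of size at least $\Lambda-n\ge(1-\varepsilon)\mathrm{OPT}$.

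Otherwise $\mathrm{OPT}<n/\varepsilon$. For each $k=1,\dots,\lfloor n/\varepsilon\rfloor$, we decide whether there is a successful compressed run, by dynamic programming as in Theorem 2. If there is none for any $k$, then $\mathrm{OPT}=0$ by Lemma 4. If there is one, take the largest such $k$. Then $k\ge\mathrm{OPT}$ by Lemma 4.

The multiset $Y$ of Lemma 5 is feasible, because the run is successful. By Corollary 1, we can turn it into a packing of size $\lceil(1-\varepsilon)k\rceil$. This step may use a different bracket from that of the run.

It remains to count states and moves. Every list in a run is part of a compressed list or of the initial list. By Lemma 3(2), it is described by at most $q$ gaps and their multiplicities. So it suffices to consider $(n(k+1))^{O(qL)}$ states and moves. Since $k\le n/\varepsilon$ and $q=O(\varepsilon^{-1}L\log(2k))$, this number is $2^{O(\varepsilon^{-1}\log^4(n/\varepsilon))}$. □

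## 5 Packing Arborescences (Exactly)

The hardness proof in [9] starts from a partition problem whose numbers have increasing differences. We keep its geometric construction and replace the starting problem by a strongly NP-complete one.

**Definition 3 (Difference-Increasing Bin Packing)** *We are given positive integers $s_1<\dots<s_k$ whose differences $\Delta_i:=s_i-s_{i-1}$ strictly increase, where $s_0:=0$. We are also given positive integers $B_1,\dots,B_m$. The problem is to decide whether items of sizes $s_1,\dots,s_k$ fit into bins of capacities $B_1,\dots,B_m$.*

**Lemma 6** *Difference-Increasing Bin Packing is strongly NP-complete.*

**Proof:** Membership in NP is clear. We reduce from bin packing with positive integer sizes $a_1,\dots,a_p$ and a given number of bins of integer capacity $B$, which is strongly NP-complete [7]. We may assume that the sizes are distinct. Indeed, replacing $a_i$ by $(p^2+1)a_i+i$ and $B$ by $(p^2+1)B+p^2$ does not change which sets fit into a bin.

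Put $a:=\max_i a_i$ and $M:=3a^3$. For $c=a,a-1,\dots,1$, choose integers $y_c$ and $\rho_c$ with
$$M-c(c-1)/2=c\,y_c+\rho_c,\qquad 0\le\rho_c<c.$$
Form the block $y_c,y_c+1,\dots,y_c+c-1$ and add $\rho_c$ to its last term. The block has sum $M$, and its terms lie strictly between $M/c-a$ and $M/c+2a$.

We have $M/a-a>0$, and $M/(c-1)-M/c\ge3a$ for $2\le c\le a$. So the blocks, in the stated order, form a strictly increasing sequence of positive integers $\Delta_1,\dots,\Delta_k$, with $k=a(a+1)/2$. Let $s_1,\dots,s_k$ be its partial sums. They include $M,2M,\dots,aM$.

Call the items of sizes $Ma_1,\dots,Ma_p$ *real*, and the others *dummy*. Multiply the capacities of the original bins by $M$. For every dummy item, add a private bin whose capacity equals its size. All numbers are polynomially bounded.

A solution of the original instance extends to the new one. Conversely, suppose the new instance has a solution. If a dummy item is not in its private bin, exchange it with the entire contents of that bin. This preserves feasibility and does not disturb dummy items already in their private bins. In the end the private bins are full, and all real items lie in the original bins. □

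**Theorem 4** *It is strongly NP-hard to decide whether a given instance has a packing of a given size $k$. This holds for complete graphs embedded in $\mathbb R^1$, without head consumptions, whose tail consumptions equal the distances.*

**Proof:** Take an instance of Difference-Increasing Bin Packing, and put $R:=ks_k+\max_jB_j+1$. We place the following vertices on the line, as in [9] but with $m$ vertices at the origin:

- vertices $w_1,\dots,w_m$ at $0$, with $b(w_j):=B_j$;
- a vertex $u_i$ at $s_i$ for $i=1,\dots,k$, with $b(u_i):=R-s_i+(k-1)\Delta_i$;
- the root $r$ at $R$, with capacity $0$.

Let $W:=\{w_1,\dots,w_m\}$. All numbers are polynomially bounded in those of the given instance.

Suppose the items fit. For each item $i$, let $u_0\in W$ be the vertex of its bin, and form the arborescence
$$A_i:=\{(u_i,r),(u_0,u_i)\}\cup\{(u_l,u_{l-1}):1\le l\le k,\ l\ne i\}\cup\{(w,u_0):w\in W\setminus\{u_0\}\}.$$
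In $A_1,\dots,A_k$, each $u_i$ consumes exactly its capacity, and each $w_j$ consumes the total size of the items in bin $j$. So these arborescences form a packing.

Conversely, take a packing of size $k$. By the choice of $R$, no vertex of $W$ can afford an edge to $r$, and no $u_i$ can afford two. Hence each edge $(u_i,r)$ lies in exactly one arborescence $A_i$, and it is the only edge of $A_i$ entering $r$.

The other $k-1$ edges of $u_i$ have total length at most $(k-1)\Delta_i$. As the differences increase, all of them go to $u_{i-1}$, or to $W$ if $i=1$.

Follow $A_i$ from a vertex of $W$ to the root, and let $(w_j,u_l)$ be the last edge of this path that leaves $W$. From $u_l$ the path moves left until it reaches $u_i$. So $l\ge i$, and $w_j$ consumes at least $s_i$ in $A_i$. Put item $i$ into bin $j$. The capacity constraints of $W$ show that all items fit. □

The hard instances have $k\le n$. Hence, unless P = NP, no approximation scheme for linear instances runs in time polynomial in both the input size and $1/\varepsilon$.

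Two questions remain open for linear instances. Can the running time in Theorem 3 be made polynomial for each fixed $\varepsilon$? Can the exponent of $n$ in Theorem 2 be made independent of $k$?
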